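\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Affiliation Networks at Equilibrium:\\Every Graphical Sequence of Large Minimum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the affiliation network game of Borgs, Chayes, Ding and Lucier, agents pay to host events, and two agents are linked if they meet often enough. A link is worth $a$, and an event with $\ell$ invitees costs $b+c\ell$. Those authors constructed equilibria that match certain sparse degree sequences up to a bounded error, for $1/2<a/c<2/3$ and very small $b$.

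We prove that for all $0<a<c$ and $b>0$ there is a constant $\delta$ with the following property. A sequence whose terms are all at least $\delta$ is the exact degree sequence of a connected equilibrium network if and only if it is the degree sequence of a simple graph. Nothing is assumed about the tail, the mean or the largest term. Some lower bound on the degrees is necessary. As a by-product, we obtain the conjecture of Egan and Nikolayevsky on triangular realizations for sequences of sufficiently large minimum degree.
\end{abstract}

\section{Introduction}

A basic test for a strategic model of network formation is whether its equilibria can have the uneven degrees seen in social networks. Borgs, Chayes, Ding and Lucier \cite{BCDL} introduced a game in which links arise from attendance at common events. Its equilibria contain many triangles, and they can have heavy-tailed degrees.

Their theorem on degrees \cite[Theorem 5.1]{BCDL} takes $\gamma=a/c$ in $(1/2,2/3)$ and the fixed cost $b$ arbitrarily small. It assumes that, for some $K$, the terms larger than $K$ sum to at most the number of terms between $2$ and $K$. Two further hypotheses limit the terms equal to $1$ and $2$. The conclusion is a connected equilibrium network whose degrees are within $\ell_1$ distance $C_K$ of the target, and in which each agent invites at most $K+3$ others. For fixed $K$, these sequences have average at most $K+1$.

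It is natural to expect the tail condition to reflect a real constraint, because agents who share many hosts are tempted to form a new link. We show that once the minimum degree exceeds a constant, equilibrium puts no constraint at all on the degree sequence.

\paragraph{Results}
Call a sequence \emph{graphical} if it is the degree sequence of a simple graph. Fix any $0<\gamma<1$ and $b>0$, and let $\epsilon=\min\{a/(b+c),1-\gamma\}$. Our main result, Theorem \ref{thm.main}, is that every graphical sequence with minimum at least $\delta=(2/\epsilon)^{O(1)}$ is the degree sequence of a connected equilibrium network. For such sequences, this removes the tail condition, the error term, and the restrictions on $b$ and on $\gamma\in(0,1)$. The upper limit on $\gamma$ is needed, since for $\gamma>1$ and small $b$ only the complete graph occurs \cite[Fact 4.1]{BCDL}.

Two features of the earlier theorem do not carry over, and neither can in this generality. First, our guest lists are unbounded; bounded lists force bounded average degree \cite[Theorem 4.9]{BCDL}. Second, we need a minimum degree; positive degrees below $\lfloor1/\gamma\rfloor$ never occur. Section \ref{sec.small} gives approximate results for smaller degrees, when $b$ is small and the large terms form a graphical sequence. It also gives a counting obstruction, which shows that the hypotheses of \cite[Theorem 5.1]{BCDL} on degrees $1$ and $2$ are not sufficient as stated.

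The proof has two parts. We first show that a large clique can support links to any number of outside agents, provided each of them is adjacent to enough of the clique and along a few intervals. We then realize the given sequence by a graph assembled from such cliques.

\paragraph{Related Work}
The closest work is \cite{BCDL}, and we know of no later strengthening of its degree theorem. Our stability criterion adapts its analysis of best responses. Lichter, Griffin and Friesz \cite{LGF} obtain arbitrary graphical sequences in a different game, by writing each agent's target degree into its payoff. Here all agents have the same payoff function, which does not depend on the sequence.

Egan and Nikolayevsky \cite{EN} conjectured that every graphical sequence with minimum at least $4$ has a realization with every edge in a triangle. They proved this for sequences with at most two distinct values, and Talbot and Yan \cite{TY} proved a multigraph analogue. Corollary \ref{cor.tri} gives the conjecture with a large constant in place of $4$.

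We use the classical realization theorems of Havel and Hakimi \cite{Havel,Hakimi} and of Gale and Ryser \cite{Gale,Ryser}. Placing a clique on the vertices of largest degree is an idea familiar from Rao \cite{Rao}. Dyadic decomposition and random hashing, used in Lemma \ref{lem.club}, are standard devices in communication complexity \cite{KN}.

\section{The Event Game}

We recall the model of \cite{BCDL}. Each agent $w$ in a finite set $V$ holds finitely many \emph{events}. An event is a subset of $V$ with a positive \emph{rate}. We say that $w$ \emph{invites} $u\ne w$ if $u$ belongs to an event of $w$. The \emph{meeting rate} $M_{uv}$ is the total rate of all events containing both $u$ and $v$. The network has the edge $uv$ exactly when $M_{uv}\ge1$.

\paragraph{Utilities}
An agent gains $a$ for each neighbor. Holding an event $P$ at rate $\rho$ costs $w$ the amount $\rho(b+c|P\setminus\{w\}|)$. We write $\gamma=a/c$.

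\paragraph{Stability}
A configuration of events is \emph{stable} if it is a Nash equilibrium. A graph is \emph{supportable} if it is the network of a stable configuration.

\medskip
To hold a \emph{random} event at rate $\rho$ means to hold each of its possible values $P$ at rate $\rho\Pr(P)$. This only describes a pure strategy; no agent randomizes.

\section{A Criterion for Stable Networks}

Call a configuration \emph{$\epsilon$-tight} if the following hold.
\begin{itemize}
\item[(T1)] The events of each host have total rate at most $\epsilon$. All of them contain the host and one fixed other agent, its \emph{anchor}.
\item[(T2)] $M_{wu}=1$ whenever $w$ invites $u$.
\end{itemize}
An \emph{$\epsilon$-support} of $G$ is an $\epsilon$-tight configuration with network $G$ in which non-adjacent agents meet at rate at most $\epsilon$.

\begin{lemma}\label{lem.stable}
An $\epsilon$-tight configuration is stable if $\epsilon(b+c)\le a$ and non-adjacent agents meet at rate at most $1-\gamma$.
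\end{lemma}

\begin{proof}
Let the events of $w$ have total rate $R$, and let those containing $u$ have total rate $m_u$. Then $w$ pays $bR+c\sum_{u\ne w}m_u$. Consider a deviation. A new neighbor must be invited at rate at least $\gamma$, which costs at least $a$. By (T2), an old neighbor $u$ is kept only if it is still invited at rate at least $m_u$. If no neighbor is lost, keeping the anchor requires total rate at least $R$, so nothing is saved. If $j\ge1$ neighbors are lost, the saving is at most $bR+cjR\le ja$.
\end{proof}

\section{Building Supportable Networks}

\subsection{A Single Club}

The difficulty in meeting (T2) is that every invitation creates incidental meetings. The next lemma keeps these small and compensates for them exactly.

\begin{lemma}\label{lem.club}
For $0<\epsilon<1$ and integers $t,t'\ge1$ there are integers $s=s(\epsilon,t)$ and $s'=s'(\epsilon,t,t')$, polynomially bounded in $1/\epsilon,t,t'$, with the following property.

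Let $Q$ be an ordered set with $|Q|\ge s$, split into classes $Q^0,\dots,Q^4$ by position modulo $5$. Let $X$ be a disjoint set of \emph{guests}, colored with $t$ colors. For each $x\in X$, let $A_x\subseteq Q$ be a union of at most $t$ intervals with $|A_x|\ge s$. Let $F$ be a graph on $X$ with maximum degree at most $t'$ and at most $t'$ edges joining different colors, such that $|A_x\cap A_y|\ge s'$ for $xy\in F$.

Then there is an $\epsilon$-tight configuration on $Q\cup X$, in which all hosts lie in $Q$ and none invites a member of its own class, such that:
\begin{itemize}
\item[(a)] pairs in $Q$, pairs $xu$ with $u\in A_x$, and edges of $F$ meet at rate at least $1$;
\item[(b)] all other pairs meet at rate at most $\epsilon$;
\item[(c)] two guests of different colors never meet unless they are adjacent in $F$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $C_0$ be a large absolute constant, and let $k$ be the least multiple of $5$ exceeding $C_0t^4/\epsilon^2$. A \emph{block} is an interval of $Q$ occupying positions $iz+1,\dots,(i+1)z$, where its size $z$ is one of $k,2k,4k,\dots$. Let $H$ be the union of all blocks. For $I\subseteq Q$ write $I^i=I\cap Q^i$, with indices modulo $5$. The hosts are the members of $H$. Cut $H$ into consecutive groups of five. The anchor $w^+$ of $w\in H^i$ is the member of $H^{i+1}$ in its group.

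Choose a block size $\ell\in[5k^5,10k^5)$, and let $k'$ be the least block size that is at least $\max\{\ell,C_0(t+t')^4/\epsilon^2\}$. Put $s=2t\ell$ and $s'=2t(2t'+2)k'$. Each $A_x$ contains a block $S_x$ of size $\ell$. For $xy\in F$, the set $A_x\cap A_y$ contains at least $2t'+1$ blocks of size $k'$. We can therefore greedily \emph{reserve} one of them for $xy$, so that it avoids $S_x$, $S_y$ and the blocks reserved for adjacent edges.

Start with the maximal blocks in $A_x$, and repeatedly halve any that strictly contains $S_x$ or a block reserved for an edge at $x$. The result is a family $\mathcal I_x$ of disjoint blocks that includes $S_x$ and these reserved blocks. It covers $A_x$ except for a set $R_x$ of at most $2tk$ vertices. Put $t_I=t$ if $|I|<k'$, and $t_I=t+t'$ otherwise. Then $\mathcal I_x$ has at most $4t_I$ blocks of size $|I|$.

\step{Step 1: Linking $x$ to $R_x$.}
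Let $p=k^{-2}$. Each $w\in H^i$ holds the following random event at rate $1/k$. It contains $w$ and $w^+$, and each other member of $Q^{i+1}$ independently with probability $p$. A guest $x$ with $w\in S_x$ is \emph{alerted} if a member of $R_x$ is present. Since $w,w^+\notin R_x$, this has probability at most $2tkp$. Otherwise $x$ is alerted by an independent coin, chosen to make the total probability of an alert exactly $2tkp$. One color is drawn uniformly, and each alerted guest of that color attends independently with probability $tp$.

Thus $x$ attends each such event with probability $\pi=2tkp^2$, and its total rate of attendance is $\ell\pi/k\le20tk$. It meets each $u\in R_x$ at rate $(\ell/5)p^2/k\ge1$. Its attendance is independent of the presence of any $u\in Q\setminus R_x$, so it meets such a $u$ at rate
\[
\frac{\pi}{k}\cdot\frac{p\ell}{5}\quad\text{if }u\notin S_x,
\qquad
\frac{\pi}{k}\Big(p\Big(\frac\ell5-1\Big)+2\Big)\quad\text{if }u\in S_x.
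\]
Both values are at most $5t/k$. In particular, this rate is a constant $\nu_{x,I}\le 5t/k$ on each $I\in\mathcal I_x$. Two guests meet only if they have the same color, and then at rate at most $20tk\cdot tp=20t^2/k$.

\step{Step 2: Linking $x$ to its blocks.}
For each block $I$, each $w\in I^i$ holds a random event at rate $|I|^{-1/2}$. It contains $w$, all of $I^{i+1}$, and some of the guests $x$ with $I\in\mathcal I_x$. Divide these guests into parties: the ends of an edge for which $I$ is reserved form one party, and every other guest is alone. A party has the color of its members, or a new private color if their colors differ. So $t_I$ colors suffice. Draw one of the $t_I$ colors uniformly, and draw an independent uniform $\xi\in[0,1]$ for each party. Guest $x$ attends if its party has the drawn color and $\xi\le t_Iq_{x,I}$, where
\[
q_{x,I}=\frac{1-\nu_{x,I}}{|I|^{-1/2}(|I|/5+1)}\le5|I|^{-1/2}\le \frac1{t_I}.
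\]
Then $x$ attends with probability $q_{x,I}$. Each $u\in I$ is present for exactly $|I|/5+1$ hosts of $I$. Together with Step 1, this gives $M_{xu}=1$ exactly.

The ends of an edge of $F$ meet in their reserved block at rate $|I|^{1/2}\min\{q_{x,I},q_{y,I}\}\ge1$. Two guests not adjacent in $F$ meet only if they have the same color, and then at total rate at most
\[
\sum_{I\in\mathcal I_x}25t_I|I|^{-1/2}\le400\Big(\frac{t^2}{\sqrt k}+\frac{(t+t')^2}{\sqrt{k'}}\Big)\le\frac\epsilon2.
\]

\step{Step 3: Completing the clique.}
Let $h=|H|/5$. For each of the ten pairs $\{i,j\}$ of classes, choose $l$ with $l,l+1\notin\{i,j\}$. Each $w\in H^l$ holds the event $\{w,w^+\}\cup U_{ij}$ at rate $4/h$. Here $U_{ij}\subseteq Q^i\cup Q^j$ is a random set, to be specified, that contains each vertex with probability $1/2$.

For $u\in Q^i$ and $v\in Q^j$, let $N(u,v)$ be their meeting rate at all events other than those just assigned to $\{i,j\}$. At any such event, one of $u,v$ is the host or its anchor. Hence $N$ does not depend on how the laws of the sets $U_{i'j'}$ are specified. By inspection of the three steps,
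\[
N(u,v)=\sum_\Pi\theta_\Pi\,\mathbf 1\{u,v\text{ lie in the same part of }\Pi\},\qquad\theta_\Pi\ge0.
\]
The sum runs over the following partitions of $Q^i\cup Q^j$, in which unlisted vertices are singletons:
\begin{itemize}
\item the traces of the blocks of one size $z$, with weight at most $z^{-1/2}$;
\item the single part $H^i\cup Q^j$, the single part $Q^i\cup H^j$, or the pairs $\{w,w^+\}$, each of these three with weight $O(1/k)$.
\end{itemize}
So $\sum_\Pi\theta_\Pi\le1$. Choose $\Pi$ with probability $\theta_\Pi$, and the partition into singletons with the remaining probability. Toss a fair coin for each part. Put the part's members in $Q^i$ into $U_{ij}$ on heads, and its members in $Q^j$ on tails. Then $\Pr(u,v\in U_{ij})=(1-N(u,v))/4$. These events have total rate $4$, so $M_{uv}=1$ exactly. Two members of $Q^i$ both lie in $U_{ij}$ with probability at least $1/4$, so they meet at rate at least $1$.

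\medskip
We have proved (a), (b) and (c). A host $w$ invites only members of other classes, and guests $x$ such that $w$ lies in a block of $\mathcal I_x$. This gives (T2). Every event of $w$ contains $w^+$, and their total rate is at most $1/k+4/\sqrt k+40/h\le\epsilon$. This gives (T1).
\end{proof}

\subsection{Combining Clubs}

Consider a list of vertices with nonincreasing demands. To \emph{lay off} a vertex of demand $\rho\ge1$ onto the list, let $z$ be the $\rho$-th demand. Join the vertex to all entries of demand above $z$, and to as many of the \emph{last} entries of demand $z$ as are needed. Then lower the demands of these $\rho$ neighbors by one. The list stays sorted, and the neighbors form at most two intervals.

Laying off the first vertex of a nonincreasing graphical sequence onto the others leaves a graphical sequence \cite{Havel,Hakimi}. Laying off a vertex of a realizable bipartite degree sequence onto the opposite side leaves a realizable one \cite{Ryser}. The latter gives the following.

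\begin{fact}\label{fact.two}
A bipartite graph between $Q$ and $X$ can be rewired, keeping all degrees, so that in some order of $Q$ the neighborhood of every $x\in X$ is a union of at most two intervals.
\end{fact}

Fix $\epsilon$. A \emph{plan} for $G$ consists of a coloring of $V$ with nine colors and a family of disjoint cliques, called \emph{clubs}. Each club $Q$ has a set $X_Q\subseteq V\setminus Q$ of guests and a subgraph $F_Q$ of $G[X_Q]$. A pair is \emph{local to $Q$} if one end is in $Q$ and the other is in $Q\cup X_Q$. For $x\in X_Q$, let $A_x$ be its set of neighbors in $Q$. We require the following.
\begin{itemize}
\item[(P1)] Every edge is local to a club or belongs to some $F_Q$, but not both. No pair is local to two clubs.
\item[(P2)] Each club has a single color, which none of its guests has.
\item[(P3)] If two vertices are each guests of more than nine clubs, they lie in the same club or are adjacent in some $F_Q$.
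\item[(P4)] Each club $Q$ has parameters $t\ge45$ and $t'\ge1$. With $s=s(\epsilon/10,t)$ and $s'=s'(\epsilon/10,t,t')$, we have $|Q|\ge s$ and $|A_x|\ge s$ for all guests. The graph $F_Q$ has maximum degree at most $t'$, and all but at most $t'$ of its edges join two vertices of the same color that lie in no club. Moreover, either
\begin{itemize}
\item[(i)] $|A_x|+|A_y|\ge|Q|+s'$ for all $xy\in F_Q$; or
\item[(ii)] in some order of $Q$ each $A_x$ is a union of at most $t$ intervals, and $|A_x\cap A_y|\ge s'$ for all $xy\in F_Q$.
\end{itemize}
\end{itemize}

\begin{lemma}\label{lem.plan}
If a connected graph has a plan, then some connected graph with the same degrees has an $\epsilon$-support.
\end{lemma}

\begin{proof}
At each club satisfying (i), rewire the edges between $Q$ and $X_Q$ by Fact \ref{fact.two}. Then (ii) holds. By (P1), no other club and no graph $F_{Q'}$ is affected. The graph stays connected, because $Q$ is a clique in which every guest still has a neighbor.

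Refine the color of each club member by its position modulo $5$, and give all other vertices position $0$. This uses at most $45$ colors. Apply Lemma \ref{lem.club} to each club with $\epsilon/10$, and take all the resulting events. Then (T1) holds, and every edge has meeting rate at least $1$. By (P3), one end of any non-edge attends events of at most ten clubs, so a non-edge has meeting rate at most $\epsilon$.

Suppose $w\in Q$ invites $u$. The events of $Q$ give this pair rate exactly $1$. The pair is local to $Q$, and its ends have different refined colors. By (P1), the two could meet at another club $Q'$ only as guests not adjacent in $F_{Q'}$. Lemma \ref{lem.club}(c) excludes this, so (T2) holds.
\end{proof}

\section{Degree Sequences of Stable Networks}

\subsection{Large Minimum Degree}

\begin{theorem}\label{thm.main}
For $0<\epsilon<1$ there is $\delta(\epsilon)=(2/\epsilon)^{O(1)}$ such that every graphical sequence with all terms at least $\delta(\epsilon)$ is the degree sequence of a connected graph with an $\epsilon$-support.

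Consequently, let $0<a<c$, $b>0$ and $\epsilon=\min\{a/(b+c),1-\gamma\}$. A sequence with all terms at least $\delta(\epsilon)$ is the degree sequence of a connected supportable graph if and only if it is graphical.
\end{theorem}

Let $C$ be a sufficiently large absolute constant, and set
\begin{gather*}
s=s(\epsilon/10,45),\qquad B=s+1,\qquad m_0=CB,\qquad r_0=C\big(Bm_0+s'(\epsilon/10,45,3Bm_0)\big),\\
r_1=r_0^3,\qquad t_1=r_1+2,\qquad \delta=C\big(r_1^2+s(\epsilon/10,t_1)+s'(\epsilon/10,t_1,t_1)\big).
\end{gather*}
All of these are polynomially bounded in $1/\epsilon$. The construction repeatedly uses the next lemma, which is proved in Appendix A.

\begin{lemma}\label{lem.layer}
Let $Y$ be an ordered set of size $m\ge m_0$, split into three classes by position modulo $3$. Give its members integer targets $g_y$, and give the members of a disjoint set $Z$ integer demands $0\le f_z\le m$. Suppose that $\sum g_y-\sum f_z$ is even, that $\min g_y-\frac1m\sum f_z\ge0.34m$, and that either
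\begin{itemize}
\item[(i)] $g$ is nonincreasing, varies by at most $1$, and is at most $m-1$; or
\item[(ii)] $g$ varies by at most $5B$ and is at most $0.99m$.
\end{itemize}
Then there is a graph on $Y\cup Z$ with degrees $g$ and $f$ in which $Z$ is independent and each class is a clique. Each $y\in Y$ has at least $s$ neighbors in each other class, and each $z\in Z$ has at least $f_z/3-2$ neighbors in each class.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The second assertion follows from the first and Lemma \ref{lem.stable}. For the first, let $d_1\ge\dots\ge d_n\ge\delta$ be graphical. By Lemma \ref{lem.plan}, it suffices to find a connected realization with a plan. Unless stated otherwise, a club has $t=45$ and empty $F_Q$.

\step{Step 1: Splitting off a clique.}
Lay off the vertices $1,2,\dots$ in order. Stop just before the first vertex $\kappa+1$ that is not adjacent to all earlier ones. If there is no such vertex, the graph is complete, and a single club is a plan. Otherwise $K=\{1,\dots,\kappa\}$ is a clique; let $L$ consist of the other vertices. For $x\in L$, let $\alpha_x$ be its number of neighbors in $K$, and put $\beta_x=d_x-\alpha_x$. The sequence $\beta$ is nonincreasing and graphical. Let $r=\max\beta_x$.

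We claim that $L$ splits into intervals, called \emph{bands}, such that:
\begin{itemize}
\item[(B1)] $\beta$ varies by at most $1$ on each band;
\item[(B2)] if $u\in K$ has a neighbor in a band, it is adjacent to all vertices of all earlier bands;
\item[(B3)] each $u\in K$ has at least $r$ neighbors in $L$, and the first band $P$ has at least $r+1$ vertices.
\end{itemize}
Begin with singleton bands. When a vertex is laid off with threshold $z$, remove it from its band and merge all bands containing a demand equal to $z$. The demands in the merged band lie in $\{z+1,z,z-1\}$ before the step and in $\{z,z-1\}$ after it. Earlier bands are lowered uniformly and later bands are untouched. This proves (B1) and (B2).

Each $u\in K$ has $d_u-\kappa+1\ge d_\kappa-\kappa+1$ neighbors in $L$. The right side was the largest demand when $\kappa$ was laid off, so it is at least $r$. Some $u\in K$ is not adjacent to $\kappa+1$. By (B2), all its neighbors in $L$ lie in $P\setminus\{\kappa+1\}$. This proves (B3).

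\step{Step 2: Towers and caps.}
We describe how to meet demands inside $L$ when $r\ge r_0$. Let $T\subseteq L$ be a set on which $\beta\ge r_0$, listed by nonincreasing $\beta$. Cut it into \emph{layers} $Y_1,Y_2,\dots$. The layer $Y_j$ consists of the first $n_j$ remaining vertices, where $n_j$ is the largest integer $m$ such that $m$ remaining vertices have $\beta_x+2B\ge m$. Only the last layer can have fewer than $r_0$ vertices. Call it \emph{loose} if it has fewer than $m_0$. We call $T$ with these layers a \emph{tower}.

Now let $\beta'_x$ be any integer demands with $|\beta'_x-\beta_x|\le2B$. Put $\mu_1=r+2B$ and $\mu_j=n_{j-1}$ for $j>1$. By the choice of the layers,
\[
n_j-4B\le\beta'_x\le\mu_j\qquad(x\in Y_j).
\]
We treat the layers from last to first. On a loose layer put $g_x=0$. On any other layer put $g_x=\lfloor0.9n_j\rfloor$, adding $1$ at the first vertex if parity requires it. The demand that $x$ passes to the preceding layer is $f_x=\beta'_x-g_x$. In both cases
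\begin{equation}\label{eq.tower}
r_0/20\le f_x\le\mu_j,\qquad\sum_{x\in Y_j}f_x\le0.278\mu_j^2.
\end{equation}
For a loose layer this is immediate. Otherwise use $f_x\ge0.1\beta'_x-4B-1$ and $n_j(\mu_j+1-0.9n_j)\le(\mu_j+1)^2/3.6$. By \eqref{eq.tower}, Lemma \ref{lem.layer}(i) applies to each layer $Y_j$ that is not loose, with $Z$ the next layer (empty if there is none). This leaves only the demands $f_x$ on $Y_1$, which total at most $0.28r^2$.

A \emph{cap} for one or two towers is a disjoint ordered set $W$ with $r+1\le|W|\le2.05r$ and targets at least $r-3B$. We apply Lemma \ref{lem.layer} to $W$, with $Z$ the union of the first layers. The inequality involving $0.34m$ holds because $y-0.56y^2\ge0.35$ for $1/2.05\le y\le1$. The parity condition holds when the targets of $W$ and the demands $\beta'$ of the towers have even total. In each use we must still check (i) or (ii), and that $f_x\le|W|$. For the latter, note that $f_x\le r$ on a first layer that is not loose. A first layer is loose only if its tower has fewer than $m_0$ vertices, and then $f_x=\beta'_x$.

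Regard $W$ as layer $0$ of each tower. The three classes of every layer that is not loose become clubs. The guests of such a club are the later classes of its layer, with at least $s$ neighbors in the club, and the vertices of the next layer, with at least $r_0/70$. Color vertices by class and by the parity of the layer, using six colors. The graph on the cap and towers is connected, and each of its vertices is a guest of at most five of these clubs.

\step{Step 3: The case $\beta_n<r_0$.}
Here $\alpha_n>\delta-r_0$. By (B1) and (B2), $\alpha_x\ge\alpha_n-1\ge\delta-r_0$ for all $x\in L$. In particular $\kappa\ge\delta/2$.

We first realize $\beta$ on $L$. If $r\le r_1$, call all vertices of $L$ \emph{poor} and take any realization. If $r>r_1$, call $x$ poor when $\beta_x<r_0$. For each $j<r_0$, group the vertices with $\beta_x=j$ into cliques of size $j+1$. The vertices left over have total demand at most $r_1$. Meet it by edges to distinct vertices of the set $W$ of the first $r+1$ vertices of $P$. Choose these going backwards cyclically from the last vertex of $W$ with $\beta=r$. The unmet demands on $W$ then satisfy Lemma \ref{lem.layer}(i). Make the remaining vertices that are not poor into a tower with $\beta'=\beta$ and cap $W$.

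In either case, let $F$ consist of the edges in $L$ with a poor end. It has maximum degree at most $r_1$, and all but at most $r_1$ of its edges join two poor vertices.

Rewire the edges between $K$ and $L$ by Fact \ref{fact.two}, ordering $K$ accordingly. Cut $K$ into consecutive segments of length $\sigma=\lfloor\delta/10\rfloor$, ignoring a remainder. The neighborhood of each poor vertex contains a segment; choose one as its \emph{home}. Rewire the edges among poor vertices, keeping degrees, to minimize the number of \emph{crossing} edges, meaning those whose ends have different homes.

Each home is then the home of an end of at most $4r_1^2$ crossing edges. Otherwise take one such edge $xy$, where $x$ has this home. At most $2r_1(r_1+1)\le4r_1^2$ edges of $F$ touch the closed $F$-neighborhoods of $x$ and $y$. So there is another crossing edge $x'y'$ avoiding them, where $x'$ has the same home as $x$. Replacing $xy,x'y'$ by $xx',yy'$ contradicts minimality.

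Call an edge of $F$ \emph{bad} if its ends have fewer than $\sigma$ common neighbors in $K$. There are at most $4r_1^2\kappa/\sigma+r_1\le\kappa/100$ bad edges. Let $K'$ and $K''$ be the odd and even positions of $K$. Both ends of a bad edge $xy$ have at least $\delta/2$ non-neighbors in $K$, and one end, say $y$, has at least $(\kappa-\sigma)/2\ge0.4\kappa$. Each set of non-neighbors consists of at most three intervals, so it is split almost evenly between $K'$ and $K''$.

Treat the bad edges in turn. Choose $u\in K'$ not adjacent to $x$, and then $v\in K''$ adjacent to $u$ but not to $y$. Replace $xy,uv$ by $xu,yv$. These choices are always available, since each vertex of $L$ gains at most $r_1$ neighbors in $K$, and at most $\kappa/100$ edges of $K$ are deleted.

Make $K'$ a club with guests $K''\cup L$. Make $K''$ a club with guests $L$, with $t=t'=t_1$, and with $F_{K''}$ the remaining edges of $F$. All these guests have at least $\delta/10$ neighbors in their club. Neighborhoods in $K''$ consist of at most $r_1+2$ intervals, and the ends of an edge of $F_{K''}$ share at least $\sigma/2-2$ neighbors there. So (P4) holds. Give the three unused colors to $K'$, $K''$ and the poor vertices. A poor vertex lies in no club and is a guest only of $K'$ and $K''$, so no edge of $F$ is local. No vertex is a guest of more than seven clubs. This is a plan, and the graph is connected through $K'$.

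\step{Step 4: The case $\beta_n\ge r_0$: concentrating the edges from $K$.}
Call $x\in L$ \emph{thin} if $\alpha_x<B$, and \emph{fat} otherwise. A thin vertex cannot be a guest of $K$, so we move the edges at thin vertices. Put $m^*=\lceil1.02r\rceil$. Call $P$ \emph{long} if $|P|\ge2m^*$, or if $\kappa<B$ and $|P|\ge m^*$. Otherwise call it \emph{short}. Let $X$ be the set of thin vertices, omitting those of $P$ when $P$ is short.

\emph{Suppose $|X|\ge2m_0$.} Delete all edges between $K$ and $X$, and let $h_u$ be the number lost by $u\in K$. While at least $2B$ of the $h_u$ are positive, remove a vertex from $X$, declare it fat, join it to $2B$ vertices with largest $h_u$, and lower these $h_u$ by one. The inequalities $\sum h_u\le B|X|$ and $h_u\le|X|$ persist, because at most $B$ vertices can have $h_u=|X|$. At most half of $X$ is removed, so $|X|\ge m_0$ at the end. Fewer than $2B$ vertices still have $h_u>0$; call them \emph{hubs}.

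If $P$ is long, we also ensure that $h_u\ge m_0$ for every hub. By (B3), a hub with $h_u<m_0$ has at least $r-m_0$ fat neighbors. Delete its edges to $m_0-h_u$ of them and raise $h_u$ to $m_0$. There are fewer than $2Bm_0$ deletions in all, so they can be made at distinct fat vertices.

\emph{Suppose instead $|X|<2m_0$.} If $P$ is short, do nothing. If $P$ is long, there is a fat vertex, so $\kappa\ge B$. Join each $x\in X$ to $B-\alpha_x$ further vertices $u\in K$, each time deleting an edge from $u$ to an originally fat vertex. By (B3), these can again be distinct. Declare all of $X$ fat, so that $X$ becomes empty.

In every case, each fat vertex retains at least $B-1=s$ neighbors in $K$.

If $P$ is short, let $W=P$ in its original order. If $P$ is long, let $W$ consist of $m^*$ vertices of $P$ that are all fat or all in $X$. This is possible because $|P|\ge2m^*$, or else $\kappa<B$ and $X=L$. Form a \emph{thin tower} on $X\setminus W$ and a \emph{fat tower} on the fat vertices outside $W$. List $X$ with $X\cap W$ first, followed by the thin tower in order. Join each hub $u$ to the first $h_u$ vertices of this list.

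Every vertex of $K$ now has its prescribed degree. The unmet demands $\beta'$ on $L$ satisfy $|\beta'_x-\beta_x|\le2B$ and $\sum\beta'_x=\sum\beta_x$, which is even. Meet them by Step 2, with cap $W$. If $P$ is long, then Lemma \ref{lem.layer}(ii) holds and $f_x\le r+2B\le|W|$. If $P$ is short, then $\beta'=\beta$ on $W$, so Lemma \ref{lem.layer}(i) holds. In that case a loose first layer has $\beta'\le\beta\le r$. Indeed, fat vertices have only gained neighbors in $K$, and a thin tower with fewer than $m_0$ vertices was left untouched. We obtain a connected realization of the sequence.

\step{Step 5: The case $\beta_n\ge r_0$: completing the plan.}
Give $K$ a new color. It remains to account for the edges that meet $K$.

\emph{Fat vertices.} If $\kappa\ge B$, make $K$ a club. Its guests are the fat tower, together with $W$ if $P$ is long and $W$ is fat. If $\kappa<B$, there are no fat vertices.

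\emph{The cap.} If $P$ is short, then by (B2) and (B3) each $u\in K$ has at least $r$ neighbors in $W$, in at most two intervals. Make all of $K$ guests of the three clubs of $W$. If $P$ is long and $W\subseteq X$, each hub is adjacent to an initial segment of $W$ of length at least $m_0$. Make the hubs guests of these three clubs.

\emph{The thin tower.} If a hub has at least $m_0$ neighbors in a layer $Y_j$, they form an initial segment. Make the hub a guest of the three clubs of $Y_j$. Fewer than $2Bm_0$ edges $ux$ between $K$ and the thin tower remain. Either $u$ is a hub with fewer than $m_0$ neighbors in the layer $Y_j$ containing $x$, or $X$ was left untouched and forms the single layer $Y_1$.

We claim that $u$ is then adjacent to all of the preceding layer, and so is a guest of its clubs. This follows from the order of the list if $j>1$ or $W\subseteq X$. If $j=1$ and $P$ is short, it follows from (B2), since $u$ originally had a neighbor outside $P$. If $P$ is long and $W$ is fat, then $j=1$ cannot occur, because $h_u\ge m_0$ and $|Y_1|\ge m_0$. Put $ux$ into $F_Q$, where $Q$ is the first club of the preceding layer. Then $|A_u|+|A_x|-|Q|\ge r_0/70$.

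\emph{Edges inside $K$ when $\kappa<B$.} Here $|W|\le m^*$, and each $u\in K$ has at least $r$ neighbors in $W$. (If $P$ is long, this is because $h_u\ge r$.) Put the edges of $K$ into $F_Q$, where $Q$ is the first club of $W$. Each $u\in K$ misses at most $0.02r+1$ vertices of $Q$, so $|A_u|+|A_{u'}|-|Q|\ge r_0/70$ for $u,u'\in K$.

Each $F_Q$ has at most $3Bm_0$ edges, so (P4)(i) holds with $t=45$ and $t'=3Bm_0$. Vertices of $K$ are guests only of clubs whose members are not guests of $K$. For an edge $ux$ placed in some $F_Q$, the vertex $x$ is not a guest of $K$, and $u$ is not a guest of a club containing $x$. Edges inside $K$ are placed in $F_Q$ only when $K$ is not a club. This gives (P1), and (P2) is clear. Only vertices of $K$ can be guests of more than nine clubs, which gives (P3).
\end{proof}

\begin{cor}\label{cor.tri}
For every $j\ge1$, each graphical sequence with minimum at least $\delta(1/(j+2))$ has a connected realization in which every edge lies in at least $j$ triangles.
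\end{cor}

\begin{proof}
By (T2), an event containing both ends of an edge is held by one of them or by a common neighbor. Each host contributes at most $1/(j+2)$ to the meeting rate.
\end{proof}

\subsection{Small Degrees}\label{sec.small}

At equilibrium an agent invites only its neighbors, each at rate below $\gamma$ \cite[Corollary 3.5]{BCDL}. So a vertex of degree $d\ge1$ has $\gamma(d+1)>1$, that is, $d\ge\lfloor1/\gamma\rfloor$. Thus the threshold in Theorem \ref{thm.main} must grow at least linearly in $1/\gamma$. If the large terms are graphical on their own, this lower bound can be reached at the price of a bounded error and of connectivity. The next two statements are proved in Appendix A.

\begin{cor}\label{cor.small}
Fix $0<\gamma<1$. There are constants $\delta$ and $C_\gamma$ such that the following holds for sufficiently small $b/c$. Let $D$ be a sequence whose terms that are at least $\delta$ form a graphical sequence.
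\begin{itemize}
\item[(i)] If all terms are at least $\lfloor1/\gamma\rfloor$, then $D$ is within $\ell_1$ distance $C_\gamma$ of the degree sequence of a supportable graph.
\item[(ii)] If $1/2<\gamma<2/3$ and all terms are at least $3$, the graph can be taken connected.
\end{itemize}
\end{cor}

For connected graphs, degrees $1$ and $2$ face a further obstruction.

\begin{fact}\label{fact.count}
Let $\gamma<1$ and let $b$ be sufficiently small. If a connected supportable graph has degrees $d_1,\dots,d_n$, of which $n_{\rm odd}$ are odd, then $2\sum_id_i+n_{\rm odd}\ge6(n-1)$.
\end{fact}

\begin{remark}
Take $N$ ones, $9N$ twos and $3N$ sixes. This sequence satisfies the hypotheses of \cite[Theorem 5.1]{BCDL} with $K=6$. No term exceeds $K$, the number of twos equals $\sum_{d_i\ge6}(d_i-3)$, and the number of ones is a third of the number of terms that are at least $4$. But the two sides in Fact \ref{fact.count} are $75N$ and $78N-6$. A unit change in one degree changes the left side by at most $3$. So every connected supportable graph is at $\ell_1$ distance at least $N-2$, and that theorem needs a stronger hypothesis on degrees $1$ and $2$.
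\end{remark}

\section{Future Directions}

We have not tried to optimize the exponent in $\delta(\epsilon)$. Does a minimum degree of order $1/\epsilon$ suffice? It also remains open to characterize the supportable sequences that contain small terms, where Fact \ref{fact.count} gives one necessary condition.

Our hosts may hold exponentially many distinct events. It would be interesting to know how few are needed, and whether natural dynamics reach equilibria of this kind.

\appendix
\section*{Appendix A}

\begin{proof}[\emph{\textbf{Proof of Lemma \ref{lem.layer}}}]
Go backwards around $Y$ cyclically, starting at the last vertex of maximum target, and join each $z\in Z$ in turn to the next $f_z$ vertices. Each $z$ gets at least $f_z/3-2$ neighbors in each class. Let $\bar g_y$ be $m-1$ minus the unmet target of $y$. Then $0\le\bar g_y\le0.66m$ and $\sum\bar g_y$ is even. In case (i), $\bar g$ is nondecreasing with values in $\{\mu,\mu+1\}$ for some $\mu\ge0$. In case (ii), it is at least $0.009m$ and varies by at most $5B+1$.

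It suffices to find a graph on $Y$ with degrees $\bar g$, with no edge inside a class, in which each vertex has at most $0.331m$ neighbors in each class. Its complement then has the required properties.

Let $D_i$ be the sum of $\bar g$ over class $i$, and let $\theta$ be the mean of $\bar g$. For $\{i,j,l\}=\{1,2,3\}$ define the integer
\[
e_{ij}=(D_i+D_j-D_l)/2=m\theta/6+O(Bm).
\]
It is positive in case (ii). In case (i), $D_i\ge\mu$ and $|D_j-D_l|\le\mu+1$, so $2e_{ij}\ge-1$ and hence $e_{ij}\ge0$.

We have $e_{ij}+e_{il}=D_i$. On class $i$, write $\bar g_y=p_y+q_y$ with $\sum p_y=e_{ij}$. Choose the integers $p_y$ to vary by at most $1$, with the larger values where $\bar g$ is largest. These will be the degrees into class $j$, and the $q_y$ will be the degrees into class $l$. All of them are $\theta/2+O(B)\le0.331m$. They are nonnegative: this is clear in case (ii), and in case (i) the $q_y$ vary by at most $1$ and have nonnegative sum.

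It remains to realize the three bipartite graphs. In case (i), the degrees on each side vary by at most $1$, so cyclic assignment works as above. In case (ii), $0.004m\le\theta/2\le0.33m$. Hence the maximum degrees $p^*,q^*$ on the two sides satisfy $p^*q^*\le e_{ij}$. The Gale--Ryser theorem \cite{Gale,Ryser} says that two sides with equal sums are realizable if, for every $k$, the $k$ largest degrees on the second side sum to at most $\sum_y\min\{p_y,k\}$, where $p_y$ runs over the degrees on the first side. This last sum equals $e_{ij}$ for $k\ge p^*$, and is at least $ke_{ij}/p^*\ge kq^*$ otherwise. So the condition holds.
\end{proof}

\begin{proof}[\emph{\textbf{Proof of Corollary \ref{cor.small}}}]
Assume $b\le c$, and take $\delta=\delta(\min\{\gamma/2,1-\gamma\})$. Realize the terms that are at least $\delta$ by Theorem \ref{thm.main}. For the other terms we use constructions from \cite{BCDL}.

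For (i), group the vertices of each degree $k<\delta$ into cliques of size $k+1$. Each member holds its clique at rate $1/(k+1)<\gamma$. Leave the boundedly many remaining vertices isolated. Lemma \ref{lem.stable} gives stability for small $b/c$.

For (ii), we may assume that at least two terms are below $\delta$. If there is just one and it is not the only term, join that vertex to $\delta$ vertices of a realization of the rest, and apply Theorem \ref{thm.main} to the resulting degrees.

Set aside two vertices of degree below $\delta$. For each $3\le k<\delta$, take a connected $k$-regular graph and replace each of its vertices by a $k$-clique. Its edges become a perfect matching between the cliques. Such graphs exist on every even number of vertices above $k$, so we can use all but boundedly many vertices of degree $k$. A vertex $u$ with clique $Q$ and partner $u'$ holds $Q\cup\{u'\}$ at rate $1/k$ and $\{u,u'\}$ at rate $1/2-1/k$. This is $1/2$-tight, and non-adjacent vertices meet at rate at most $1/3$.

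Let $Z$ consist of all unused vertices and one vertex from each component built so far. Each of the two vertices set aside holds $Z$ at rate $1/2$. This connects the graph, preserves tightness, and changes the degrees by a bounded total. Lemma \ref{lem.stable} applies for small $b/c$.
\end{proof}

\begin{proof}[\emph{\textbf{Proof of Fact \ref{fact.count}}}]
A \emph{local bridge} is an edge in no triangle. By \cite[Theorem 4.3]{BCDL}, the local bridges of a supportable graph form a matching. Let there be $\lambda$ of them. Partition the other edges into classes by the transitive closure of lying in a common triangle.

Consider a class with $v$ vertices and $e$ edges, in which $o$ vertices have odd degree. Adding its triangles one at a time, each sharing an edge with an earlier one, shows that $e\ge2v-3$. We claim that $4e-o\ge6(v-1)$. For $v\ge6$ this follows from $o\le v$, and for $v=5$ from $o\le4$. For $v\le4$ the class is a triangle, $K_4$ minus an edge, or $K_4$, and the claim is checked directly.

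Each end of a local bridge has odd degree in the whole graph or in some class. Hence $2\lambda\le n_{\rm odd}+\sum o$. Connectivity gives $\lambda+\sum(v-1)\ge n-1$. Therefore
\[
2\sum_id_i+n_{\rm odd}=4\lambda+\sum4e+n_{\rm odd}\ge6\lambda+\sum(4e-o)\ge6(n-1).\qedhere
\]
\end{proof}

\end{document}
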